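# Adversarial Robustness of Activation Quantized Neural Nets: Sharp Radius and Optimal Straight-Through Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with quantized activations is a piecewise constant function of its input. Its robustness is therefore usually tested by attacks that use a straight-through estimator (STE) in the backward pass. Such tests have led to conflicting conclusions, and they leave a basic question open: *how far is the nearest adversarial example, and does an STE find it?* We answer this question, up to constant factors, for Gaussian random networks of any fixed depth, with arbitrary large widths and an arbitrary bit-width in each layer. For a unit input in $\mathbb R^d$, the distance is given by an explicit scalar recursion. It has the full-precision order $d^{-1/2}$ if and only if each layer keeps $\frac12\log_2 n_\ell-O(1)$ bits, where $n_\ell$ is the smallest dimension up to that layer. With $L$ hidden layers it can fall to $d^{-2^{L-1}}$. One STE step attains this distance when the surrogate derivative is clipped to a suitable window in each layer. In contrast, one step with the identity, ReLU or clipped ReLU STE needs length of order $d^{-1/2}$ at every precision.

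## 1 Introduction

Quantized activations make inference cheap, but their effect on adversarial examples (Szegedy et al., 2014) is disputed. Rounding can erase a small perturbation. It can also turn that perturbation into a full jump between levels. Galloway et al. (2018) reported gains in robustness from binarization, Lin et al. (2019) reported losses from activation quantization, and Bernhard et al. (2019) found that activation quantization can severely mask gradients. Pavlitska et al. (2023) review the conflicting evidence.

One obstacle is that the input gradient is zero almost everywhere. The usual remedy, backward pass differentiable approximation (BPDA; Athalye et al., 2018), retains the quantized forward pass and back-propagates through an STE (Bengio et al., 2013). If this attack fails, either the network is robust or the surrogate was badly chosen. Separating these explanations requires both a bound against all perturbations and an attack that meets it.

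### 1.1 Related Works

Random networks are a standard model for the theory of gradient attacks. Daniely & Schacham (2020), Bubeck et al. (2021) and Bartlett et al. (2021) found perturbations of relative size about $d^{-1/2}$ under restrictions on the widths. The closest work is Montanari & Wu (2022), who removed those restrictions and allowed general locally Lipschitz activations. Daniely & Mehalel (2026) treated convolutional networks with smooth activations. De Palma et al. (2021) proved lower bounds on the distance at infinite width. These results concern continuous activations.

A threshold layer turns a small angle into one of the order of its square root. This is visible in the arc-cosine kernel (Cho & Saul, 2009) and underlies the noise sensitivity of deep sign networks (Jonasson et al., 2023). It describes perturbations chosen independently of the weights. For attacks on spiking networks, experiments show that the shape and parameters of the surrogate matter greatly (Xu et al., 2022; Özdenizci & Legenstein, 2023). We know of no published optimality guarantee for BPDA.

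Our starting point is Yin et al. (2019), who studied the training of a two-linear-layer binary network. They called the output of the modified chain rule the *coarse gradient*. They showed that Gaussian averaging makes it correlate positively with the gradient of the averaged loss, and that the choice of STE affects stability. We use this correlation principle with the roles of weights and inputs exchanged.

### 1.2 Main Contributions

We determine the distance to the nearest adversarial example in a random quantized network, without logarithmic losses and uniformly in the widths and bit-widths. *In this model, quantization never improves the order of the distance, and coarse quantization strictly reduces it.* For binary activations, the distance is of order $d^{-3/2+3/(2^L+2)}$ when all widths equal $d$. It is of order $d^{-2^{L-1}}$ when all widths equal some $m\ge d^{2^{L-1}+1}$.

We also prove that *one properly clipped coarse gradient step changes the output by a constant fraction of the largest possible change within the budget.* The three STEs studied by Yin et al. do not have this property. They can overestimate the distance by a power of $d$.

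Several tools are borrowed. Gaussian conditioning of the attack, followed by an empirical process with few parameters, is the method of Montanari & Wu (2022). Separating neurons with small margins from neurons with large displacements is familiar from random hyperplane tessellations (Plan & Vershynin, 2014; Dirksen & Mendelson, 2021). Giryes et al. (2016) propagated covering numbers through random ReLU layers. The new ingredients are the layerwise windows and a covering estimate for quantized layers that obeys the same recursion as the attack.

**Organization.** Section 2 introduces the model and the recursion. Section 3 states the theorems and the lemmas behind them. All proofs are in the appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $B(u,\varrho)$ is a closed Euclidean ball. The Gaussian width of $V$ is $w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, with $g$ standard Gaussian. Unless stated otherwise, the positive constants $c,C$ and those in $O,\lesssim,\asymp$ depend only on the depth $L$ and a failure probability $\eta\in(0,1)$. We set $\operatorname{sgn}(0)=1$.

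## 2 Attacking Random Networks with Quantized Activations

For an integer $q\ge1$, the quantized ReLU is
$$\sigma_q(z)=\frac1q\sum_{\vartheta\in\Theta_q}1_{\{z>\vartheta\}},\qquad \Theta_q=\Big\{0,\frac1q,\dots,\frac{q-1}q\Big\}.$$
It uses $\log_2(q+1)$ bits, and $q=1$ is the binary activation.

Fix widths $m_0=d,m_1,\dots,m_L,m_{L+1}=1$, integers $q_1,\dots,q_L\ge1$, and a bias scale $\beta\in[0,1]$. The network is
$$a_0=x,\qquad z_\ell=W_\ell a_{\ell-1}+\beta b_\ell,\qquad a_\ell=\frac{\sigma_{q_\ell}(z_\ell)}{\sqrt{m_\ell}},\qquad f(x)=z_{L+1}.$$
All entries of $W_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$ and $b_\ell\in\mathbb R^{m_\ell}$ are independent $\mathcal N(0,1)$. We fix a unit vector $x$, and write $a_\ell(x')$ for the activations at another input $x'$. The adversarial radius is
$$r_*=\inf\{\|\delta\|:f(x)f(x+\delta)<0\}.$$
Put $n_\ell=\min\{d,m_1,\dots,m_\ell\}$ and $n=n_L$.

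### 2.1 Back-propagation and the Coarse Gradient Attack

In layer $\ell$ we replace $\sigma_{q_\ell}'$ by the indicator of a Borel set $I_\ell$, called the window. A window is *standard* if it contains $(0,1)$. The identity, ReLU and clipped ReLU STEs have the standard windows $\mathbb R$, $(0,\infty)$ and $(0,1)$. We also use
$$I_q(h)=\{z\in(0,1):\operatorname{dist}(z,\Theta_q)<h\},$$
whose measure is of order $\min\{1,qh\}$. Algorithm 1 is the fast gradient sign method (Goodfellow et al., 2015) applied to the coarse gradient.

> **Algorithm 1.** One coarse gradient step.
>
> **Input:** windows $I_1,\dots,I_L$ and a length $\varepsilon$.
>
> 1. Run the forward pass. Set $D_\ell=\operatorname{diag}(1_{I_\ell}(z_\ell))$, $u_{L+1}=-\operatorname{sgn}f(x)$ and $y_L=W_{L+1}^\top u_{L+1}$.
> 2. For $\ell=L,\dots,1$, set $u_\ell=D_\ell y_\ell/\|D_\ell y_\ell\|$ and $y_{\ell-1}=W_\ell^\top u_\ell$.
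> 3. Return $\delta=\varepsilon\operatorname{sgn}(y_0)/\sqrt d$.

If $D_\ell y_\ell=0$, take $u_\ell$ to be the first basis vector. The *gain* of the attack is
$$\Gamma=\operatorname{sgn}(f(x))\,\big(f(x)-f(x+\delta)\big).$$
When $f(x)\ne0$, the attack succeeds exactly if $\Gamma>|f(x)|$.

### 2.2 Preliminaries

For a budget $\varepsilon>0$, start from $K_0=d$ and $\omega_0=\varepsilon\sqrt d$. For $1\le\ell\le L$, define
$$K_\ell=\min\{K_{\ell-1},\,m_\ell,\,(q_\ell m_\ell\omega_{\ell-1})^{2/3}\},\quad h_\ell=\frac{\omega_{\ell-1}}{\sqrt{K_\ell}},\quad p_\ell=\min\{1,q_\ell h_\ell\},\quad \omega_\ell=\frac{\omega_{\ell-1}}{\sqrt{p_\ell}}.\tag{1}$$
Also put $h_{L+1}=\omega_L/\sqrt{K_L}$. Informally, $\omega_\ell$ and $K_\ell$ are the Gaussian width and effective dimension of the activations that the adversary can reach. The number $h_\ell$ is the relevant displacement of a pre-activation, and $p_\ell$ is the fraction of neurons that switch.

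Let $\varphi_q(s)=\max\{s,\sqrt{s/q}\}$. Then $\varphi_q(\lambda s)\le\max\{\lambda,\sqrt\lambda\}\varphi_q(s)$, and (1) gives
$$K_\ell\le m_\ell p_\ell,\qquad \omega_\ell=\sqrt{K_\ell}\,\varphi_{q_\ell}(h_\ell)=\max\Big\{\omega_{\ell-1},\,K_\ell^{1/4}\sqrt{\omega_{\ell-1}/q_\ell}\Big\}.\tag{2}$$

**Lemma 1.** *For $A\ge1$,*
$$K_\ell(\varepsilon)\le K_\ell(A\varepsilon)\le A^{2/3}K_\ell(\varepsilon),\qquad A^{2^{-\ell}}\omega_\ell(\varepsilon)\le\omega_\ell(A\varepsilon)\le A\,\omega_\ell(\varepsilon).$$
*There is a unique $\varepsilon_*$ with $\omega_L(\varepsilon_*)=1$. It satisfies $K_L(\varepsilon_*)\ge n^{1/(2^{L-1}+1)}$.*

The next proposition shows how $\varepsilon_*$ depends on the precision.

**Proposition 1.** *Let $\mathcal R=\max\{1,\max_\ell n_\ell/q_\ell^2\}$. Then*
$$\mathcal R^{-(2^L-1)/2}\le\varepsilon_*\sqrt d\le\mathcal R^{-1/8}.$$
*If $q_\ell=q$ and $m_\ell\ge m_1=m$ for all $1\le\ell\le L$, then*
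$$\varepsilon_*=\frac{\kappa^{2^L-1}}{\sqrt d},\qquad \kappa=\min\Big\{1,\ \max\Big\{\frac q{\sqrt d},\Big(\frac{q^2}m\Big)^{1/(2^L+2)}\Big\}\Big\}.$$

Given the earlier layers, the entries of $z_\ell$ are independent $\mathcal N(0,\nu_\ell^2)$, where $\nu_\ell^2=\beta^2+\|a_{\ell-1}\|^2\le2$. These variances stay away from zero even without biases.

**Lemma 2.** *There is $\nu_0>0$, depending only on $L$, such that $\min_{1\le\ell\le L+1}\nu_\ell\ge2\nu_0$ with probability at least $1-Le^{-cn}$.*

## 3 Main Results

The first theorem compares one coarse gradient step with the best perturbation within the budget.

**Theorem 1 (Optimality).** *There are $c,C>0$ and $\lambda\in(0,1)$, depending only on $L,\eta$, with the following property. Suppose $K_L(\varepsilon)\ge C\max\{1,\omega_L(\varepsilon)^2\}$. Run Algorithm 1 with windows $I_{q_\ell}(h_\ell(\varepsilon))$ and length $\lambda\varepsilon$. Then, with probability at least $1-\eta$,*
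$$c\,\omega_L(\varepsilon)\le\Gamma\le\sup_{\|\delta'\|\le\varepsilon}|f(x+\delta')-f(x)|\le C\,\omega_L(\varepsilon).$$

**Theorem 2 (Adversarial radius).** *There are $A,N_0$, depending only on $L,\eta$, such that the following holds whenever $n\ge N_0$. With probability at least $1-\eta$,*
$$\varepsilon_*/A\le r_*\le A\varepsilon_*,$$
*and the attack of Theorem 1 with budget $A\varepsilon_*$ succeeds.*

*In addition, Algorithm 1 with any fixed standard windows succeeds at length $A/\sqrt d$ with probability at least $1-\eta$. At any prescribed length $\varepsilon\le1/(A\sqrt d)$, it fails with probability at least $1-\eta$.*

**Remark 1.** By Proposition 1, $r_*$ has order $d^{-1/2}$ exactly when $\mathcal R$ is bounded. This is the condition on bit-widths stated in the abstract. Otherwise a standard STE step overestimates the radius by the unbounded factor $1/(\varepsilon_*\sqrt d)$.

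**Remark 2.** For $2\le p\le\infty$ we have $\|\delta\|_p\ge d^{1/p-1/2}\|\delta\|$, with equality for the output of Algorithm 1. The $\ell_p$ radius therefore has order $d^{1/p-1/2}\varepsilon_*$, and the same step attains it for all these $p$.

We now describe the three parts of the analysis.

### 3.1 Narrow Windows as STE

Consider one neuron. Let $z\sim\mathcal N(0,\nu^2)$ with $\nu_0\le\nu\le\sqrt2$. Let $\gamma,\xi$ be standard Gaussians, with $z,\gamma,\xi$ independent, and put $D=1_I(z)$. For $\theta=(\alpha,\tau,t,t')$, define
$$\chi_\theta=\sigma_q\big((1+\alpha)z+\tau\xi+D(t\gamma+t'\sigma_q(z))\big)-\sigma_q(z),\qquad \Psi(\theta)=\mathbb E[\gamma\chi_\theta].\tag{3}$$
Here $\gamma$ represents the signal arriving in the backward pass, and $tD\gamma$ is the intended displacement. The following is a local form of the positive correlation found by Yin et al. Its constants depend on neither $q$ nor $h$.

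**Lemma 3.** *Let $0<h\le1$, $I\supseteq I_q(h)$ and $\|\theta\|_\infty\le h/8$. Then $|\Psi(\theta)|\le C(|t|+|t'|)$. If $\tau,t\ge0$, then $\Psi(\theta)\ge ct-C|t'|$.*

Thus the response to a displacement $t$ keeps its order as the window shrinks. Concentrating a fixed Euclidean displacement on a fraction $p$ of the neurons multiplies $t$ by $p^{-1/2}$. These factors accumulate over the layers, as long as the displacements fit inside the windows. In the next lemma, $h_\ell$ and $p_\ell$ need not come from (1).

**Lemma 4.** *There is $c_0=c_0(L,\eta)\in(0,1)$ with the following property. Let $n\ge1/c_0$. For each $\ell$, assume one of the following:*

- *$I_\ell=I_{q_\ell}(h_\ell)$, with $0<h_\ell\le1$ and $p_\ell=\min\{1,q_\ell h_\ell\}$;*
- *$I_\ell$ is standard, with $h_\ell=p_\ell=1$.*

*Run Algorithm 1 with length $\varepsilon$. Let $T_0\ge\varepsilon\sqrt d$ and $T_\ell=T_{\ell-1}/\sqrt{p_\ell}$. Suppose that numbers $s_0,\dots,s_L$ satisfy $s_0\ge\varepsilon$ and*
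$$\varphi_{q_\ell}(s_{\ell-1})\le s_\ell,\quad \frac{T_\ell}{\sqrt{m_\ell}}\le s_{\ell-1}\le c_0h_\ell\quad(1\le\ell\le L),\qquad s_\ell\le c_0T_\ell\quad(0\le\ell\le L).\tag{4}$$
*Then, with probability at least $1-\eta$, we have $|\Gamma|\le CT_L$, and also $\Gamma\ge cT_L$ if $T_0=\varepsilon\sqrt d$.*

### 3.2 Robustness against All Perturbations

Let $\Phi(u)=\sigma_q(Wu+\beta b)/\sqrt m$ be one random layer of width $m$. We bound the radius and the cardinality of the image of a small deterministic set.

**Lemma 5.** *Let $a\in U\subseteq B(a,\varrho)$, where $\beta^2+\|a\|^2\ge\nu_0^2$ and $0<\varrho\le\nu_0/2$. Suppose $w(U)\le\varrho\sqrt t$ for some $t\ge1$. With probability at least $1-4e^{-t}$,*
$$\sup_{u\in U}\|\Phi(u)-\Phi(a)\|\lesssim\varphi_q(\varrho)+\Big(\varrho+\frac1q\Big)\sqrt{\frac tm},\qquad \log|\Phi(U)|\lesssim t+mq\varrho.$$

The first estimate stops improving at small scales because of the jumps. At those scales the second estimate takes over.

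Call $U$ *$(s,K,\Lambda)$-regular*, where $\Lambda\ge1$, if for every integer $j\ge0$ it is covered by at most $e^{\Lambda Kj}$ balls of radius $\Lambda s2^{-j}$ centered in $U$.

**Lemma 6.** *Let $U$ be $(s,K,\Lambda)$-regular, with $\beta^2+\|u\|^2\ge\nu_0^2$ on $U$. Put*
$$\omega=s\sqrt K,\qquad K'=\min\{K,m,(qm\omega)^{2/3}\},\qquad h=\omega/\sqrt{K'}.$$
*If $K'\ge1$ and $\Lambda h\le\nu_0/2$, then $\Phi(U)$ is $(\varphi_q(h),K',\Lambda')$-regular with probability at least $1-8e^{-K'}$. Here $\Lambda'$ depends only on $\Lambda$ and $L$.*

By (2), this is one step of the recursion (1), so the bound matches the attack.

### 3.3 The Identity, ReLU and Clipped ReLU as STE

For standard windows, Lemma 4 applies with every $p_\ell=1$. The correlation is still positive, and the gain is of order $\varepsilon\sqrt d$ at the full-precision scale. At low precision, however, almost all of the displacement goes to neurons that are too far from a threshold to switch. The amplification by $\prod_\ell p_\ell^{-1/2}$ is lost.

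## 4 Concluding Remarks

We determined the adversarial radius of random activation quantized networks and showed that one coarse gradient step attains it. The recursion that bounds every attack also prescribes how to clip the STE in each layer. The results concern Gaussian weights and fixed depth, and we have not optimized the dependence of the constants on depth. The negative result for standard STEs concerns one step of prescribed length. Trained weights and growing depth remain open.

## Appendix

### A. Additional Supporting Lemmas

We use the following facts. The first two are elementary, and (F3) and (F4) follow from Vershynin (2018, Chapters 5, 7 and 8).

**(F1)** We have $|\sigma_q(s)-\sigma_q(s')|\le|s-s'|+1/q$. If $Z$ has density at most $M$, then $\mathbb E[\sigma_q(Z+s)-\sigma_q(Z-s)]\le2Ms$ for $s\ge0$.

**(F2) Gaussian regression.** Fix $a$, and put $\nu^2=\beta^2+\|a\|^2$ and $z=Wa+\beta b$. Enlarging the probability space if necessary, we can write
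$$W=\frac{za^\top}{\nu^2}+GM,\qquad M=\Big(\mathrm I-\frac{aa^\top}{\nu^2}\Big)^{1/2}=\mathrm I-\frac{aa^\top}{\nu(\nu+\beta)},$$
where $G$ is standard Gaussian and independent of $z$. If $\nu=0$, the fractions are read as zero.

**(F3) Chevet's inequality with Gaussian concentration.** Let $V\subseteq B(0,\varrho)$, let $\|Q\|,\|M\|\le1$, and let $G$ be standard Gaussian. For $t\ge0$, with probability at least $1-e^{-t}$,
$$\sup_{v\in V}\|QGMv\|\le C\big(w(V)+\varrho\|Q\|_F+\varrho\sqrt t\big).$$
Here we used $w(MV)\le w(V)$, which follows from the Sudakov–Fernique inequality.

**(F4) Dudley's inequality.** We have $w(V)\le C\int_0^\infty\sqrt{\log N(V,r)}\,dr$, where $N$ is the covering number. If $U$ is $(s,K,\Lambda)$-regular, summing over dyadic scales gives
$$w\big(U\cap B(a,\Lambda s2^{-j})\big)\le C_\Lambda\,s2^{-j}\sqrt{K(j+1)}.$$

**(F5) Pajor's lemma** (Pajor, 1985). A family of binary strings has at most as many members as there are coordinate sets that it shatters, including the empty set.

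**(F6) VC maximal inequality.** Let $v$ range over a subset of a function space of dimension at most $5$. Let $\sigma$ be monotone and $g_1,g_2$ fixed functions. The functions $\psi=g_1(\sigma\circ v-g_2)$ form a VC-subgraph class of universally bounded index. If the class is suitably measurable and has envelope $F$, then for i.i.d. $X_i$,
$$\mathbb E\sup_\psi\Big|m^{-1/2}\sum_{i=1}^m(\psi(X_i)-\mathbb E\psi)\Big|\le C(\mathbb EF^2)^{1/2}.$$
See van der Vaart & Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7 and 2.14.1. Our class is jointly Borel and indexed by a cube, which suffices for measurability.

**Lemma 7.** *The network can be realized with mutually independent standard Gaussian arrays $\zeta_\ell\in\mathbb R^{m_\ell}$, $\gamma_{\ell-1}\in\mathbb R^{m_{\ell-1}}$ and $H_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$, for $1\le\ell\le L+1$, such that $z_\ell=\nu_\ell\zeta_\ell$ and*
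$$W_\ell=\frac{z_\ell a_{\ell-1}^\top}{\nu_\ell^2}+\Big(u_\ell\gamma_{\ell-1}^\top+(\mathrm I-u_\ell u_\ell^\top)H_\ell\Big)M_\ell.\tag{5}$$
*Here $M_\ell$ is the matrix of (F2) for $a_{\ell-1}$. Each $a_\ell$ is a function of $\zeta_1,\dots,\zeta_\ell$, and all $u_\ell,y_\ell$ are functions of the $\zeta$'s and $\gamma$'s. Moreover,*
$$y_{\ell-1}=\gamma_{\ell-1}+\rho_{\ell-1}a_{\ell-1},\qquad \rho_{\ell-1}=\frac{\langle z_\ell,u_\ell\rangle}{\nu_\ell^2}-\frac{\langle a_{\ell-1},\gamma_{\ell-1}\rangle}{\nu_\ell(\nu_\ell+\beta)}.\tag{6}$$

**Proof.** Apply (F2) to each layer, conditionally on the earlier ones. The conditional law of $(\zeta_\ell,G_\ell)$ is always standard Gaussian, so all these arrays are independent.

Next proceed from $\ell=L+1$ down to $1$. With fresh standard Gaussian vectors $g_\ell$, set
$$\gamma_{\ell-1}=G_\ell^\top u_\ell,\qquad H_\ell=(\mathrm I-u_\ell u_\ell^\top)G_\ell+u_\ell g_\ell^\top.$$
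This gives (5), and (6) follows by computing $W_\ell^\top u_\ell$. By (6) and downward induction, $u_\ell$ is a function of the $\zeta$'s and $\gamma_\ell,\dots,\gamma_L$. Condition on the $\zeta$'s and on $(G_j,g_j)_{j>\ell}$. Then $u_\ell$ is a fixed unit vector, so $(\gamma_{\ell-1},H_\ell)$ is standard Gaussian. This proves the independence. ∎

**Lemma 8.** *In (3), let $0<r\le1/2$, and let $(\gamma_i,\chi_{\theta,i})$ come from $m$ independent copies of $(z,\gamma,\xi)$. With suprema over $\|\theta\|_\infty\le r$,*
$$\mathbb E\sup_\theta\frac1m\sum_i\chi_{\theta,i}^2\lesssim\varphi_q(r)^2,\qquad \mathbb E\sup_\theta\Big|\frac1{\sqrt m}\sum_i\gamma_i\chi_{\theta,i}-\sqrt m\,\Psi(\theta)\Big|\lesssim\varphi_q(r).$$

**Proof.** Put $R=r(1+|\gamma|+|\xi|)$. The two arguments of $\sigma_q$ in (3) differ by at most $r|z|+R$. If $\chi_\theta\ne0$, a threshold lies between them, so $|z|\le1+r|z|+R$. Then $|z|\le2+2R$, and the arguments differ by at most $4R$. Thus
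$$|\chi_\theta|\le F:=\sigma_q(z+4R)-\sigma_q(z-4R).$$
By (F1), $\mathbb E[F^2\mid\gamma,\xi]\lesssim(R+1/q)R$. Hence $\mathbb E[(1+\gamma^2)F^2]\lesssim\varphi_q(r)^2$. This proves the first bound. The second is (F6) with envelope $|\gamma|F$. ∎

### B. Main Proofs

**Proof of Lemma 1.** The scaling bounds follow together by induction from (1) and (2). Indeed, the second entry of the maximum in (2) is multiplied by at least $A^{2^{-\ell}}$ and at most $A^{1/6+1/2}$. Thus the continuous function $\omega_L$ increases strictly from $0$ to $\infty$, which defines $\varepsilon_*$.

Let $K=K_L(\varepsilon_*)$. We may assume $K<n$. Then, for some $j$, we have $K=(q_jm_j\omega_{j-1})^{2/3}$ and $K_\ell=K$ for all $\ell\ge j$. Hence $h_j=K/(q_jm_j)\le K/n<1$. For $\ell\ge j$, (2) gives $h_{\ell+1}=\varphi_{q_\ell}(h_\ell)\le\sqrt{h_\ell}$. Therefore
$$1=\sqrt K\,h_{L+1}\le\sqrt K\,(K/n)^{2^{-L}},$$
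which is the claim. ∎

**Proof of Proposition 1.** At $\varepsilon_*$ we have $\omega_\ell\le1\le\sqrt{\mathcal R}$ and $K_\ell\le\mathcal Rq_\ell^2$. So (2) gives $\omega_\ell/\sqrt{\mathcal R}\le(\omega_{\ell-1}/\sqrt{\mathcal R})^{1/2}$. Iterating and using $\omega_L=1$ proves the lower bound.

For the upper bound, take $\varepsilon=d^{-1/2}$, so that every $\omega_\ell\ge1$. By Lemma 1 it suffices to show $\omega_L\ge\mathcal R^{1/8}$. Assume $\mathcal R=n_\ell/q_\ell^2>1$. If $K_\ell\ge n_\ell/\sqrt{\mathcal R}$, then (2) gives $\omega_\ell\ge\mathcal R^{1/8}$. Otherwise $K_\ell=K_j=(q_jm_j\omega_{j-1})^{2/3}$ for some $j\le\ell$. Then $p_j=K_j/m_j\le\mathcal R^{-1/2}$, and $\omega_L\ge\mathcal R^{1/4}$.

Under the additional assumptions, $K_\ell=K_1$ for all $\ell\ge1$, since $\omega_\ell$ is nondecreasing. Iterating (2) gives
$$\omega_L=\max\Big\{\omega_0,\ (\sqrt{K_1}/q)^{1-2^{-L}}\omega_0^{2^{-L}}\Big\}.$$
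Take $\omega_0=\kappa^{2^L-1}$. If $\kappa=1$, then $K_1\le\min\{d,m\}\le q^2$. If $\kappa<1$, then $d\ge q^2\kappa^{-2}$ and $m\ge q^2\kappa^{-2^L-2}$, with equality in at least one. This gives $K_1=q^2/\kappa^2$. In both cases $\omega_L=1$. ∎

**Proof of Lemma 2.** We have $\nu_1\ge1$. Suppose $\nu_\ell\ge v>0$, and put $\pi_v=\mathbb P(\mathcal N(0,1)>1/v)$. Conditionally on the earlier layers, each neuron of layer $\ell$ independently outputs $1$ with probability at least $\pi_v$. By Chernoff's bound, $\nu_{\ell+1}^2\ge\|a_\ell\|^2\ge\pi_v/2$ except with probability $e^{-\pi_vm_\ell/8}$. Iterate $L$ times. ∎

**Proof of Lemma 3.** Put $Y=(1+\alpha)z+\tau\xi$. Given $\gamma,\xi$, the variable $Y+t\gamma$ has bounded density. The parameter $t'$ matters only when $D=1$. By (F1), setting it to zero changes $\Psi$ by $O(|t'|)$.

Assume now that $t'=0$. Then $\Psi$ is odd in $t$, so take $t\ge0$. Since $\gamma$ is symmetric and independent of $(z,\xi)$,
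$$\Psi=\frac12\mathbb E\Big[D|\gamma|\big(\sigma_q(Y+t|\gamma|)-\sigma_q(Y-t|\gamma|)\big)\Big]=\frac1{2q}\sum_{\vartheta\in\Theta_q}\mathbb E\big[D|\gamma|1_{\{|Y-\vartheta|<t|\gamma|\}}\big].$$
The density bound gives $0\le\Psi\le Ct$.

For the lower bound, keep only the thresholds $\vartheta\le1/2$, which number at least $q/2$. Restrict to $-1\le\xi\le0$ and $|\gamma|\le1$. The values of $z$ with $0<Y-\vartheta<t|\gamma|$ form an interval of length at least $t|\gamma|/2$. They are positive because $\tau\xi\le0$, and they satisfy
$$|z-\vartheta|\le\frac{|\alpha|/2+\tau+t}{1+\alpha}<\frac h2.$$
So this interval lies in $I_q(h)\subseteq(0,1)$. There $D=1$ and the density of $z$ is bounded below. Each retained summand is therefore at least $ct$. ∎

**Proof of Lemma 4.** We use Lemma 7 and work on the event of Lemma 2. Below we impose $O(L)$ further bounds, each by Markov's or Chebyshev's inequality. Their constants are chosen successively so that the total failure probability is at most $\eta$. None depends on $c_0$, which is chosen last. Note that (4) implies $\sqrt{m_\ell p_\ell}\ge1/c_0$.

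*Backward pass.* Given $\nu_\ell\in[\nu_0,\sqrt2]$, a coordinate $z$ of $z_\ell$ satisfies $\mathbb P(z\in I_\ell)\asymp p_\ell$ and $\mathbb E[z^21_{I_\ell}(z)]\lesssim p_\ell$. We may thus assume, for $1\le\ell\le L$,
$$\|D_\ell\gamma_\ell\|\asymp\sqrt{m_\ell p_\ell},\qquad \|D_\ell z_\ell\|+|\langle D_\ell z_\ell,\gamma_\ell\rangle|\lesssim\sqrt{m_\ell p_\ell}.$$
We may also assume $|f(x)|\lesssim1$, $\|\gamma_0\|_1\asymp d$, and $|\langle a_\ell,\gamma_\ell\rangle|\lesssim1$ for $0\le\ell\le L$.

By (6), $|\rho_L|\lesssim1$. Whenever $|\rho_\ell|\lesssim1$, the identity $y_\ell=\gamma_\ell+\rho_\ell a_\ell$ and the bound $\|a_\ell\|\le1$ give
$$\|D_\ell y_\ell\|\asymp\sqrt{m_\ell p_\ell},\qquad |\langle z_\ell,u_\ell\rangle|\lesssim1,\qquad |\rho_{\ell-1}|\lesssim1.\tag{7}$$
By downward induction, (7) holds in every layer.

*Perturbed forward pass.* Put $e_\ell=a_\ell(x+\delta)-a_\ell$ and $S_\ell=\langle y_\ell,e_\ell\rangle$, so that $S_L=\Gamma$. We prove by induction that
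$$\|e_\ell\|\lesssim s_\ell,\qquad |S_\ell|\lesssim T_\ell,\qquad\text{and}\quad S_\ell\gtrsim T_\ell\ \text{ if }T_0=\varepsilon\sqrt d.\tag{8}$$
For $\ell=0$ we have $\|e_0\|=\varepsilon$ and $\|y_0\|_1=\|\gamma_0\|_1+O(\sqrt d)$. Hence $S_0=\varepsilon\|y_0\|_1/\sqrt d\asymp\varepsilon\sqrt d$.

Assume (8) for $\ell-1$, and set
$$\alpha=\frac{\langle a_{\ell-1},e_{\ell-1}\rangle}{\nu_\ell^2},\qquad \tau=\|M_\ell e_{\ell-1}\|,\qquad \xi=\frac{H_\ell M_\ell e_{\ell-1}}\tau.$$
If $\tau=0$, let $\xi$ be the first column of $H_\ell$. The vector $M_\ell e_{\ell-1}$ is a function of the $\zeta$'s, the $\gamma$'s and $H_1,\dots,H_{\ell-1}$. Hence $\xi$ is standard Gaussian and independent of all these arrays. In particular, we may assume $|\langle u_\ell,\xi\rangle|\lesssim1$.

By (5), for some scalar $\mu$,
$$W_\ell e_{\ell-1}=\alpha z_\ell+\tau\xi+\mu u_\ell.$$
We have $|\alpha|+\tau\lesssim s_{\ell-1}$. Taking the inner product with $u_\ell$ and using (7) gives $\mu=S_{\ell-1}+O(s_{\ell-1})$.

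Put $t=\mu/\|D_\ell y_\ell\|$, $t'=t\rho_\ell/\sqrt{m_\ell}$ and $\theta=(\alpha,\tau,t,t')$. The $i$th coordinate of $\sqrt{m_\ell}\,e_\ell$ is then exactly $\chi_\theta$, evaluated at $(z_{\ell,i},\gamma_{\ell,i},\xi_i)$. By (4), (7) and the induction hypothesis,
$$\sqrt{m_\ell}\,|t|\lesssim T_\ell,\qquad |t'|\lesssim c_0|t|,\qquad\text{and}\quad \sqrt{m_\ell}\,t\gtrsim T_\ell\ \text{ if }T_0=\varepsilon\sqrt d.\tag{9}$$
Consequently $\|\theta\|_\infty\le r:=Cs_{\ell-1}\le h_\ell/8$.

Conditionally on $\zeta_1,\dots,\zeta_{\ell-1}$, the triples $(z_{\ell,i},\gamma_{\ell,i},\xi_i)$ are i.i.d. with the law used in (3). Apply Lemma 8 with the deterministic radius $r$. Its bounds are uniform in $\theta$, so they apply to our random $\theta$. Since $\varphi_{q_\ell}(r)\lesssim s_\ell$, we obtain $\|e_\ell\|\lesssim s_\ell$ and
$$S_\ell=\langle\gamma_\ell,e_\ell\rangle+\rho_\ell\langle a_\ell,e_\ell\rangle=\sqrt{m_\ell}\,\Psi(\theta)+O(s_\ell).$$
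Lemma 3, (9) and $s_\ell\le c_0T_\ell$ now give (8) for $\ell$. ∎

**Proof of Lemma 5.** Let $z=Wa+\beta b$ and $\Delta(u)=W(u-a)$. The entries of $z$ are independent and have bounded density. By (F2),
$$\Delta(u)=\alpha(u)z+GM(u-a),\qquad |\alpha(u)|\le\varrho/\nu_0\le1/2.\tag{10}$$

*Radius.* Put $\pi_i=\min\{1,\varrho^2/\operatorname{dist}(z_i,\Theta_q)^2\}$. Integrating around each threshold gives $\mathbb E\pi_i\lesssim q\varrho$. By Chernoff's bound, $\sum_i\pi_i\lesssim mq\varrho+t$ except with probability $e^{-t}$.

If neuron $i$ changes its output between $a$ and $u$, then $\operatorname{dist}(z_i,\Theta_q)\le|\Delta_i(u)|$. The number $N(u)$ of such neurons therefore satisfies
$$N(u)\le\sum_i\pi_i+\varrho^{-2}\sum_i\pi_i\Delta_i(u)^2.$$
Since $|z_i|\le1+\operatorname{dist}(z_i,\Theta_q)$, we have $\pi_iz_i^2\le2\pi_i+2\varrho^2$. This controls the first term of (10). For the second, condition on $z$ and apply (F3) with $Q=\operatorname{diag}(\sqrt{\pi_i})$ and $V=U-a$. Outside a further event of probability $e^{-t}$,
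$$\sup_uN(u)\lesssim mq\varrho+m\varrho^2+t.$$
Applied to $W$ itself, (F3) gives $\sup_u\|\Delta(u)\|\lesssim\varrho(\sqrt m+\sqrt t)$ except with probability $e^{-t}$. The first claim follows, because (F1) implies
$$\|\Phi(u)-\Phi(a)\|\le\frac{\|\Delta(u)\|+\sqrt{N(u)}/q}{\sqrt m}.$$

*Cardinality.* The vector $\Phi(u)$ is determined by the $mq$ bits $1_{\{z_i+\Delta_i(u)>\vartheta\}}$. By (F5), it suffices to count the shattered sets of bits. Two bits of the same neuron cannot be shattered. A shattered set of size $k$ thus consists of a set $S$ of $k$ neurons and one threshold $\vartheta_i$ for each. There are at most $(emq/k)^k$ candidates.

If a candidate is shattered, some $u$ reverses all of its bits relative to $a$. Then $\|z_S-\vartheta_S\|\le\|\Delta_S(u)\|$. By (10) and $\|\vartheta_S\|\le\sqrt k$, this implies
$$\|z_S-\vartheta_S\|\le R_S:=\frac{2\varrho\sqrt k}{\nu_0}+2\sup_{u\in U}\|(GM(u-a))_S\|.$$
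The variable $R_S$ is independent of $z$. Integrating the tail bound (F3) gives $\mathbb ER_S^k\le(C\varrho(\sqrt t+\sqrt k))^k$. A ball of radius $R$ in $\mathbb R^k$ has volume at most $(CR/\sqrt k)^k$. So the candidate is shattered with probability at most $(C\varrho(1+\sqrt{t/k}))^k$.

With $X=t+mq\varrho$, we conclude that
$$\mathbb E|\Phi(U)|\le1+\sum_{k\ge1}\Big[(CX/k)^k+(CX/k)^{3k/2}\Big]\le e^{C'X}.$$
The last step uses $\sum_{k\ge1}(y/k)^k\le e^y$, and hence $\sum_{k\ge1}(y/k)^{3k/2}\le e^{3y/2}$. By Markov's inequality, $\log|\Phi(U)|\le C'X+t$ except with probability $e^{-t}$. ∎

**Proof of Lemma 6.** Constants in this proof may depend on $\Lambda$. By definition, $h\ge s$ and $K'\le\min\{m,mqh\}$.

*Case $K'<K$.* By (F4), $w(U)\lesssim\omega=h\sqrt{K'}$. Apply Lemma 5 to $U$ with $\varrho=\Lambda h$ and $t=CK'$. The image lies within $C\varphi_q(h)$ of one of its points.

If $K'=m$, a volume argument in $\mathbb R^m$ covers the image by at most $(1+2^{j+1})^m\le e^{2mj}$ balls of radius $C\varphi_q(h)2^{-j}$ centered in it, for each $j\ge1$. Otherwise $K'=mqh$, and Lemma 5 gives $|\Phi(U)|\le e^{CK'}$. Either conclusion gives the required regularity.

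*Case $K'=K$.* Now $h=s$. Let $J=\lfloor\log_2(mqs/K)\rfloor\ge0$. For each $0\le j\le J$, apply Lemma 5 to the intersection of $U$ with every ball of its $j$th cover. Use
$$\varrho_j=\Lambda s2^{-j},\qquad t_j=CK(j+1),$$
as permitted by (F4), with $C\ge\Lambda+1$. The total failure probability is at most $\sum_j4e^{\Lambda Kj-t_j}\le8e^{-K}$.

For $j\le J$ we have $K\le\min\{m,mqs2^{-j}\}$. Thus $\Phi(U)$ is covered by at most $e^{\Lambda Kj}$ balls centered in it, of radius
$$C\sqrt{j+1}\,\varphi_q(s2^{-j})\le C'2^{-j/3}\varphi_q(s).$$
At level $J$ we have $mq\varrho_J\le2\Lambda K$. Summing the cardinality bounds over this cover gives $|\Phi(U)|\le e^{CK(J+1)}$.

It remains to give a cover at each scale $2^{-i}$. If $3i\le J$, use the cover with $j=3i$. If $3i\ge J+1$, use all points of $\Phi(U)$, which number at most $e^{3CKi}$. ∎

**Proof of Theorem 1.** By taking the constant in the hypothesis large, we make $n\ge K_L$ as large as needed and every $h_\ell\le\omega_L/\sqrt{K_L}$ as small as needed. We allot failure probability $\eta/2$ to each outer inequality. The middle one holds because $\lambda<1$.

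*Upper bound.* Let $U_\ell=a_\ell(B(x,\varepsilon))$. By a volume argument, $U_0$ is $(\varepsilon,d,2)$-regular. Condition on the layers before $\ell$. Suppose that $U_{\ell-1}$ is $(\omega_{\ell-1}/\sqrt{K_{\ell-1}},K_{\ell-1},\Lambda_{\ell-1})$-regular and that $\nu_\ell\ge2\nu_0$.

The set $U_{\ell-1}$ contains $a_{\ell-1}$ and has diameter at most $2\Lambda_{\ell-1}h_\ell\le\nu_0$. So $\beta^2+\|u\|^2\ge\nu_0^2$ on it. By Lemma 6 and (2), $U_\ell$ is $(\omega_\ell/\sqrt{K_\ell},K_\ell,\Lambda_\ell)$-regular, except with probability $8e^{-K_\ell}$.

Together with Lemma 2, this induction fails with probability at most $Le^{-cn}+8Le^{-K_L}$. When it succeeds, (F4) gives $w(U_L)\lesssim\omega_L$. The row $W_{L+1}$ is independent of the earlier layers, so the conditional expectation of the supremum in the theorem is at most $2w(U_L)$. Markov's inequality gives the upper bound.

*Lower bound.* Apply Lemma 4 with length $\lambda\varepsilon$ and
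$$\lambda=c_0^{2^L},\qquad T_\ell=\lambda\omega_\ell,\qquad s_\ell=\lambda^{2^{-\ell}}h_{\ell+1}.$$
Since $K_1\le d$, we have $s_0\ge\lambda\varepsilon$. By (2), $\varphi_{q_\ell}(h_\ell)\le h_{\ell+1}$, and hence $\varphi_{q_\ell}(s_{\ell-1})\le s_\ell$. The bound $K_\ell\le m_\ell p_\ell$ gives
$$T_\ell/\sqrt{m_\ell}\le\lambda h_\ell\le s_{\ell-1}\le c_0h_\ell.$$
Finally, $s_\ell\le\omega_\ell/\sqrt{K_L}\le c_0T_\ell$ once $K_L\ge(c_0\lambda)^{-2}$. Thus (4) holds, and $\Gamma\gtrsim\lambda\omega_L$. ∎

**Proof of Theorem 2.** Given the hidden layers, $f(x)\sim\mathcal N(0,\nu_{L+1}^2)$. By Lemma 2 there are $c_1,C_1>0$ such that, for large $n$,
$$\mathbb P\big(c_1\le|f(x)|\le C_1\big)\ge1-\eta/3.$$
We use Theorem 1 and Lemma 4 with failure probability $\eta/3$. We first choose $A$ large in terms of their constants and $c_1,C_1$, and then choose $N_0$.

By Lemma 1, at both budgets $\varepsilon_*/A$ and $A\varepsilon_*$ we have $\omega_L\le A$ and $K_L\ge A^{-2/3}n^{1/(2^{L-1}+1)}$. So Theorem 1 applies when $n\ge N_0$. At the smaller budget, no perturbation changes $f$ by more than $CA^{-2^{-L}}<c_1$. At the larger budget, $\Gamma\ge cA^{2^{-L}}>C_1$. This proves the first claim.

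For standard windows, apply Lemma 4 with
$$T_0=\dots=T_L=T\in\{1/A,A\},\qquad s_0=T/\sqrt n,\qquad s_\ell=\sqrt{s_{\ell-1}}.$$
For $n\ge N_0$, its hypotheses hold at every length $\varepsilon\le T/\sqrt d$. With $T=1/A$, it gives $|\Gamma|\le C/A<c_1$, so the attack fails. With $T=A$ and $\varepsilon=A/\sqrt d$, it gives $\Gamma\ge cA>C_1$, so the attack succeeds. ∎
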